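# Limit Laws for Unregularized Optimal Transport under Structured Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a pooled density-ratio estimator of optimal transport measure when the regularization is removed and the two populations are close? We find its limit law under equality and under local alternatives, in every dimension $d\ge2$, for every cost $|x-y|^s$ with $s>1$, and for all sample sizes $N\ge m\to\infty$. The law changes at $m\asymp N^{2/d}$. Below this threshold it is a power of a negative Sobolev norm of a Gaussian tilt, as population linearization predicts. Above it, the rate changes and the limit is a Kantorovich norm for the metric of Euclidean first-passage percolation. At the threshold it is governed by the least cost of coupling a Poisson process to itself with a prescribed drift. All three laws follow from a homogenization theorem for transport between two data-dependent reweightings of one sample. The theorem also gives a correction that restores the Sobolev limit at every allocation, and a test with a single calibration for all three regimes.

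## 1 Introduction

A density ratio model (DRM) estimates two distributions by placing two sets of weights on one pooled sample. Ma, Zhuang and Liu (2026) show that the entropic optimal transport cost between the fitted measures is efficient at fixed regularization. They also find a transition between linear and quadratic fluctuations when the target sample is small. They leave open both shrinking regularization and inference with a vanishing target fraction. We study the unregularized statistic, at every allocation, when the two populations are equal or contiguous. This is the basic case for two-sample comparison, and the delta method does not apply to it.

Let $N\ge m$ be the sample sizes and $n=N+m$. Two scales compete. The fitted density ratio is approximately $1+\delta g$, where $\delta=(N^{-1}+m^{-1})^{1/2}$ and $g$ is asymptotically a Gaussian combination of the basis functions. The pooled sample has spacing $h=n^{-1/d}$. For the quadratic cost we prove that the fitted transport cost satisfies

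$$
\widehat\Psi=\{1+o_p(1)\}\times
\begin{cases}
\delta^2\,\mathcal E_\infty(g), & m\ll N^{2/d},\\
h^2\,\mathcal E(\delta g/h), & m\asymp N^{2/d},\\
\delta h\,\mathcal E_0(g), & m\gg N^{2/d}.
\end{cases}
\tag{1}
$$

Here $\mathcal E_\infty$ is the usual linearization of the squared Wasserstein distance. The functional $\mathcal E_0$ is a $W_1$-type norm for a density-weighted metric, whose constant is the time constant of Euclidean first-passage percolation. The functional $\mathcal E$ interpolates between them.

The transition has a geometric cause. In the continuum, a tilt of size $\delta$ moves all the mass by a distance of order $\delta$. On the sample, a typical point has no neighbor much closer than $h$. When $\delta\ll h$, a fraction of order $\delta/h$ of the mass makes jumps of order $h$, and these jumps line up along shortest paths. Comparable sample sizes fall in this regime whenever $d\ge3$, and they are critical when $d=2$.

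The result determines how much source data pooling needs. Near equality, the pooled sample can stand in for the unknown baseline if and only if $N\gg m^{d/2}$. Otherwise the plug-in estimator overshoots, by a diverging factor in the third regime. Amplifying the fitted tilt and rescaling the cost removes the overshoot.

## 2 Related Work

**Limit laws and rates for transport costs.** Null limits are known on finite spaces (Sommerfeld and Munk, 2018), on the line (del Barrio, Giné and Utzet, 2005), and at fixed regularization (Goldfeld et al., 2024). The central limit theorem of del Barrio and Loubes (2019) holds in general dimension but degenerates at equality. Kato and Wang (2026) give minimax rates for unrestricted pairs with small separation. Coste and Goldman (2026) study the cost between an importance-weighted sample and its continuous target. In our problem both marginals have the same atoms, and for $d\ge3$ the cost is of smaller order than the cost between the two empirical measures.

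**Reweighting a fixed sample.** The pooled fit is that of Qin (1998). Zhang and Chen (2023) show that, for distribution functions and quantiles, it attains parametric precision once $N/m\to\infty$. Theorem 3 gives the corresponding condition for transport near equality. Transport between two reweightings of a sample also underlies the ensemble transform of Reich (2013).

The closest limit theorem is due to Blanchet and Kang (2016). They minimize the transport cost over measures on the sample that satisfy finitely many moment constraints, and they find different limits for $d=1$, $d=2$ and $d\ge3$. In their dual problem, each point chooses its destination separately, given a finite-dimensional multiplier. Here both marginals are prescribed at every point. This forces mass along long paths and changes both the rate and the limit.

**First-passage percolation and homogenization.** We use the shape theorem of Howard and Newman (1997). Hwang, Damelin and Hero (2016) and Groisman, Jonckheere and Sapienza (2022) deduce convergence of sample shortest-path distances to a density-weighted metric, known as the Fermat distance. We borrow their local comparison with Poisson processes.

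Gladbach, Maas and Portinale (2024) and Gladbach and Kopfer (2024) homogenize flow problems and dynamical transport on random graphs with bounded edge lengths and no large holes. Our problem is the static one on an i.i.d. sample. All edges are allowed, holes are unbounded on the scale $h$, and the transition comes from the limited mass available at each point.

Several tools are adapted from other settings. The effective cost combines equivariant couplings (Huesmann and Sturm, 2013) with minimal action at a prescribed drift (Mather, 1991). Obtaining correctors by convex duality follows Kosygina, Rezakhanlou and Varadhan (2006). The compactness proof uses a partition into good cubes, as in Armstrong and Dario (2018), and a form of the $TL^1$ convergence of García Trillos and Slepčev (2016). We know of no earlier version of Theorems 1 and 2.

## 3 Pooled Transport Estimation

### 3.1 Local shift and transport cost

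Fix $d\ge2$ and $s>1$. Put $s'=s/(s-1)$, $c(z)=|z|^s/s$ and $c^*(\xi)=|\xi|^{s'}/s'$. For $\varepsilon\ge0$, let

$$
\Psi_\varepsilon(\mu,\nu)=\inf_\pi\Big\{\int c(y-x)\,d\pi+\varepsilon\,\mathrm{KL}(\pi\Vert\mu\otimes\nu)\Big\},
$$

where $\pi$ ranges over couplings and the entropy term is absent when $\varepsilon=0$. Thus $\Psi_0=W_s^s/s$. We write $\mu(\varphi)$ or $\mu\varphi$ for an integral.

**Assumption 1.** (a) The law $F$ has a density $f$ on a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$, and $f$ is continuous and positive on $K=\overline\Omega$. (b) The basis $q:K\to\mathbb R^p$ is continuous, and $J=F(q_cq_c^\top)$ is positive definite, where $q_c=q-Fq$.

The tilt of a measure $\mu$ is $R_{\mu,\beta}=e^{\beta^\top q}\mu/\mu(e^{\beta^\top q})$. We observe independent samples $X_1,\dots,X_N\sim F$ and $Y_1,\dots,Y_m\sim F_1$, with $N\ge m\to\infty$. With $\delta=\delta_n=(N^{-1}+m^{-1})^{1/2}$, assume

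$$
dF_1=(1+\delta\tau_n)\,dF,\qquad F\tau_n=0,\qquad \|\tau_n-\tau\|_\infty\to0
\tag{2}
$$

for a bounded function $\tau$. Put $\beta_*=J^{-1}F(\tau q_c)$. Condition (2) covers the null $F_1=F$, the local tilts $F_1=R_{F,\delta\beta_*}$, and local departures outside the DRM.

### 3.2 Pooled estimator

Let $P_n$ be the empirical measure of the pooled sample $\mathcal Z_n$. Set $Q=(1,q^\top)^\top$, $\rho_0=N/n$ and $\rho_1=m/n$. The empirical-likelihood fit $\widehat\theta=(\widehat\alpha,\widehat\beta^\top)^\top$ maximizes

$$
\ell_n(\theta)=\sum_{j=1}^m\theta^\top Q(Y_j)-nP_n\log(\rho_0+\rho_1e^{\theta^\top Q}).
$$

We set $\widehat\theta=0$ if there is no unique maximizer. The fitted marginals and the fitted cost are

$$
\widehat F_0=\frac{P_n}{\rho_0+\rho_1e^{\widehat\theta^\top Q}},\qquad
\widehat F_1=e^{\widehat\theta^\top Q}\widehat F_0=R_{\widehat F_0,\widehat\beta},\qquad
\widehat\Psi=\Psi_{\varepsilon_n}(\widehat F_0,\widehat F_1).
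$$

Both measures have mass one by the likelihood equation for the intercept. Our main case is $\varepsilon_n=0$.

## 4 Geometry of a Reweighted Sample

### 4.1 Poisson self-couplings and the effective cost

Let $\mathcal P$ be a unit-intensity Poisson process on $\mathbb R^d$, and let $E^0$ denote expectation with a point added at the origin. A *self-coupling* is a translation-covariant rule that assigns masses $k(x,y)\ge0$ to pairs of points, with every row sum and column sum equal to one. Define

$$
L(v)=\inf\Big\{E^0\sum_yk(0,y)c(y):\ k\text{ a self-coupling},\ E^0\sum_yk(0,y)\,y=v\Big\},
\tag{3}
$$

and let $H(\xi)=\sup_v\{\xi\cdot v-L(v)\}$. Both functions depend only on $(d,s)$.

For $x,y\in\mathbb R^d$, let $T(x,y)$ be the infimum of $\sum_ic(x_{i+1}-x_i)$ over finite paths in $\mathcal P$ that join the points nearest to $x$ and $y$. The shape theorem of Howard and Newman (1997) gives a constant $\gamma=\gamma(d,s)\in(0,\infty)$ such that

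$$
T(0,x)/|x|\to\gamma\quad\text{as }|x|\to\infty,\quad\text{almost surely}.
\tag{4}
$$

**Proposition 1 (Effective cost).** The function $L$ is finite, convex and radial, and the infimum in (3) is attained. Moreover:

(a) $L(v)>c(v)$ for $v\ne0$, and $L(v)/c(v)\to1$ as $|v|\to\infty$.

(b) $L(v)/|v|\to\gamma$ as $v\to0$. Equivalently, $H(\xi)=0$ if and only if $|\xi|\le\gamma$.

A small drift can be carried along nearly shortest paths, so its cost is linear. A larger drift exhausts the mass available on those paths and has to use longer jumps.

### 4.2 Homogenized transport

For an intensity $a>0$, put

$$
L_a(v)=a^{1-s/d}L(a^{1/d-1}v),\qquad H_a(\xi)=a^{1-s/d}H(a^{(s-1)/d}\xi).
$$

These functions are convex conjugates. Let $I(\varphi)=\int_\Omega H_{f(x)}(\nabla\varphi(x))\,dx$. For bounded $g$ with $Fg=0$, define

$$
\begin{aligned}
\mathcal E(g)&=\sup_\varphi\{F(g\varphi)-I(\varphi)\},\\
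\mathcal E_0(g)&=\sup_\varphi\{F(g\varphi):|\nabla\varphi|\le\gamma f^{-(s-1)/d}\text{ a.e.}\},\\
\mathcal E_\infty(g)&=\sup_\varphi\{F(g\varphi)-Fc^*(\nabla\varphi)\},
\end{aligned}
\tag{5}
$$

with all suprema over $W^{1,s'}(\Omega)$. The functional $\mathcal E_0$ is the Kantorovich norm of $gF$ for the Fermat length element $\gamma f^{-(s-1)/d}|dx|$. The functional $\mathcal E_\infty$ is $1/s$ times the $s$th power of a weighted negative Sobolev norm. To state the three regimes together, set

$$
\Lambda_0=\mathcal E_0,\qquad
\Lambda_\lambda(g)=\frac{\mathcal E(\lambda g)}{\lambda(1+\lambda)^{s-1}}\quad(0<\lambda<\infty),\qquad
\Lambda_\infty=\mathcal E_\infty,
$$

and write $h=n^{-1/d}$, $\lambda_n=\delta_n/h$ and $b_n=\delta_n(\delta_n+h)^{s-1}$.

**Theorem 1 (Transport between two reweightings).** Let $P_n$ be the empirical measure of $n$ i.i.d. draws from a law $F$ satisfying Assumption 1(a). Let $\delta_n\to0$ be any positive sequence with $\lambda_n\to\lambda\in[0,\infty]$. Let $w_0,w_1\ge0$ be random weights on the sample with $P_nw_0=P_nw_1=1$, and put $r_n=(w_1-w_0)/\delta_n$. Suppose that

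- $\max|w_0-1|\to_p0$ and $\max|r_n|=O_p(1)$;
- there are random functions $g_n$ with $Fg_n=0$ and $\|g_n\|_\infty=O_p(1)$ such that $P_n(r_n\psi)-F(g_n\psi)\to_p0$ for every polynomial $\psi$.

Then

$$
b_n^{-1}\Psi_0(w_0P_n,w_1P_n)-\Lambda_\lambda(g_n)\to_p0.
\tag{6}
$$

The weights may depend on the sample in any way and may oscillate from point to point. The ratio $\lambda_n$ may approach $0$ or $\infty$ at any speed, so there is no gap between the regimes. Appendices A–C contain the proof.

## 5 Limit Laws, Correction, and Testing

### 5.1 The three limit laws

**Theorem 2 (Limit law of the pooled cost).** Suppose that Assumption 1 and (2) hold, that $\lambda_n\to\lambda\in[0,\infty]$, and that $\varepsilon_n\ge0$ satisfies $\varepsilon_n\log n=o(b_n)$. Then

$$
b_n^{-1}\widehat\Psi\Rightarrow\Lambda_\lambda(G^\top q_c),\qquad G\sim\mathcal N_p(\beta_*,J^{-1}).
$$

Since $\lambda_n\asymp N^{1/d}/\sqrt m$, the three cases are

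$$
\begin{array}{ll}
m/N^{2/d}\to0: & m^{s/2}\,\widehat\Psi\Rightarrow\mathcal E_\infty(G^\top q_c),\\[2pt]
\lambda_n\to\lambda\in(0,\infty): & n^{s/d}\,\widehat\Psi\Rightarrow\mathcal E(\lambda G^\top q_c),\\[2pt]
m/N^{2/d}\to\infty: & (Nm/n)^{1/2}\,n^{(s-1)/d}\,\widehat\Psi\Rightarrow\mathcal E_0(G^\top q_c).
\end{array}
$$

For the quadratic cost and comparable sample sizes, the exact order is $n^{-1/2-1/d}$. This is $o(n^{-1/2})$ in every dimension. The cost between the two empirical measures is at least of order $n^{-2/d}$, because each source point must reach some target point.

### 5.2 When the pooled sample can replace the baseline

Consider the benchmark $\widetilde\Psi=\Psi_0(F,R_{F,\widehat\beta})$, which applies the fitted tilt to the true baseline. We compare it with $\widehat\Psi$ and with the *amplified estimator*

$$
\check\Psi=\kappa^{-s}\,\Psi_0\big(\widehat F_0,R_{\widehat F_0,\kappa\widehat\beta}\big),\qquad
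\kappa=\max\{1,\ h\log n/|\widehat\beta|\}.
$$

We take $\kappa=1$ if $\widehat\beta=0$.

**Theorem 3 (Sharp threshold and correction).** Under the conditions of Theorem 2:

(a) If $\lambda=\infty$, then $\widehat\Psi/\widetilde\Psi\to_p1$. If $\lambda=0$, then $\widehat\Psi/\widetilde\Psi\to_p\infty$. If $0<\lambda<\infty$, then

$$
\widehat\Psi/\widetilde\Psi\Rightarrow\mathcal E(\lambda G^\top q_c)/\mathcal E_\infty(\lambda G^\top q_c),
$$

and this limit exceeds one almost surely.

(b) In all three cases, $\check\Psi/\widetilde\Psi\to_p1$ and $\delta^{-s}\check\Psi\Rightarrow\mathcal E_\infty(G^\top q_c)$.

For $d\ge3$, a vanishing target fraction is therefore not enough for the plug-in estimator to behave as if $F$ were known. The amplified estimator has this property at every allocation. It requires one transport computation, and it equals the unregularized plug-in estimator whenever $|\widehat\beta|\ge h\log n$.

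### 5.3 Calibration without knowing the regime

Let $\widehat J$ be the covariance matrix of $q$ under $P_n$. Given the data, draw $G^*\sim\mathcal N_p(0,\widehat J^{-1})$, using a pseudoinverse if needed, and compute $\Psi^*=\Psi_0(P_n,R_{P_n,\delta G^*})$. Reject $F_1=F$ when $\widehat\Psi$ exceeds the conditional $(1-\alpha)$-quantile of $\Psi^*$. The procedure uses none of $f$, $\gamma$, $L$ or $\lambda$.

**Theorem 4 (Level and local power).** Let $0<\alpha<1$. Under the conditions of Theorem 2, the rejection probability converges to $\Pr\{\Lambda_\lambda(G^\top q_c)>k_\alpha\}$, where $k_\alpha$ is the $(1-\alpha)$-quantile of the null limit. This probability equals $\alpha$ if $\beta_*=0$, exceeds $\alpha$ if $\beta_*\ne0$, and tends to one as $|\beta_*|\to\infty$. The asymptotic level is $\alpha$ even if $\lambda_n$ does not converge.

### 5.4 An explicit example

Take $F_1=F$ uniform on $[0,1]^d$, with $q(x)=x_1$ and $s=2$. Then $G=\sqrt{12}\,Z$ for a standard normal $Z$. Integration by parts gives $F(Gq_c\varphi)=\int j(x_1)\,\partial_1\varphi\,dx$, where $j(t)=\sqrt3\,Z\,t(1-t)$. The integrands in (5) can be maximized pointwise by a function of $x_1$ alone. Hence

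$$
\begin{array}{ll}
\lambda=\infty: & \widehat\Psi/\delta^2\Rightarrow Z^2/20,\\[2pt]
0<\lambda<\infty: & \widehat\Psi/h^2\Rightarrow\int_0^1L\big(\lambda j(t)e_1\big)\,dt,\\[2pt]
\lambda=0: & \widehat\Psi/(\delta h)\Rightarrow\gamma|Z|/\sqrt{12}.
\end{array}
$$

For $d\ge3$, the same statistic at the same population passes from a chi-squared limit to a half-normal limit as the allocation changes.

## 6 Discussion and Limitations

Near equality, the unregularized pooled cost reflects the Wasserstein geometry of the population only when the fitted tilt is large compared with the sample spacing. For smaller tilts it measures transport in the Fermat metric. Both regimes give valid tests with power at the scale $m^{-1/2}$. To estimate the population cost in the Fermat regime, the tilt should be amplified.

The results require a positive continuous density on a full-dimensional domain, and they are pointwise in $F$. We give no convergence rates and no closed form for $\gamma$ or $L$. The approximation needs $n^{-1/d}$ to be small, so it may require very large samples in high dimension. Regularization is covered only when $\varepsilon_n\log n=o(b_n)$, and the range between this and fixed $\varepsilon$ is not treated here. The test has local power only against departures correlated with the basis.

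# Appendices

Appendix A studies the Poisson problem (3). Appendix B homogenizes the dual transport problem on the sample and completes Proposition 1. Appendix C proves Theorem 1, and Appendix D proves Theorems 2–4. Constants $C$ may change between lines.

## A The Poisson problem

### A.1 Kernels and correctors

Let $\omega$ have the law $P^0$ of $\mathcal P\cup\{0\}$. A *kernel* is a measurable function $k(\omega,y)\ge0$, $y\in\omega$, with $\sum_yk(\omega,y)=1$ and finite cost. In any configuration $\omega$ it sends the mass $k_\omega(x,y)=k(\omega-x,y-x)$ from $x$ to $y$. Its cost, drift and defect are

$$
\mathsf C(k)=E^0\sum_yk(\omega,y)c(y),\qquad
\mathsf D(k)=E^0\sum_yk(\omega,y)\,y,\qquad
\Delta_k(\omega)=\sum_{x\in\omega}k_\omega(x,0)-1.
$$

A self-coupling is a kernel with $\Delta_k=0$ almost surely. Thus $H(\xi)$ is the supremum of $\xi\cdot\mathsf D(k)-\mathsf C(k)$ over self-couplings.

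We use two standard facts (see Last and Penrose, 2017). The Mecke formula gives the mass-transport identity $E^0\sum_yA(\omega,y)=E^0\sum_yA(\omega-y,-y)$ for $A\ge0$. In particular $\Delta_k\in L^1(P^0)$, and for bounded $\chi$,

$$
E^0(\chi\Delta_k)=E^0\sum_yk(\omega,y)\{\chi(\omega-y)-\chi(\omega)\}.
\tag{A.1}
$$

The mean ergodic theorem states that, for $A\in L^1(P^0)$ and bounded Borel $\zeta$ with bounded support,

$$
t^d\sum_{x\in\mathcal P}\zeta(tx)A(\mathcal P-x)\to E^0A\int\zeta\,dx\quad\text{in }L^1\text{ as }t\downarrow0.
\tag{A.2}
$$

**Lemma 1 (Closure).** Let $k_j$ be kernels with $E^0|\Delta_{k_j}|\to0$. If their costs are bounded, there is a self-coupling $k$ such that, along a subsequence, $\mathsf D(k_j)\to\mathsf D(k)$ and $\mathsf C(k)\le\liminf\mathsf C(k_j)$. In all cases,

$$
\limsup_j\{\xi\cdot\mathsf D(k_j)-\mathsf C(k_j)\}\le H(\xi).
\tag{A.3}
$$

*Proof.* The measure $E^0\sum_{y\in\omega}$ on pairs $(\omega,y)$ is finite on each set $\{|y|\le R\}$. Since $0\le k_j\le1$, a subsequence converges weak-* in $L^\infty$ of this measure to some $k$. Testing against $c(y)1\{|y|\le R\}$ gives the cost inequality.

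The cost bound makes the integrals of $(1+|y|)k_j$ over $\{|y|>R\}$ uniformly $O(R^{1-s})$. Convergence therefore holds against every test function bounded by $C(1+|y|)$. The test functions $\chi(\omega)$ show that $k$ is a kernel. Those in (A.1) show that $\Delta_k=0$, and $y$ gives convergence of the drift.

Finally, $\xi\cdot\mathsf D(k_j)-\mathsf C(k_j)\le C_\xi-\mathsf C(k_j)/2$. A subsequence violating (A.3) would have bounded costs, and its limit would contradict the definition of $H$. ∎

Mixing and rotating self-couplings show that $L$ is convex and radial. The identity kernel gives $L(0)=0$, and Jensen's inequality gives $L\ge c$. Hence $0\le H\le c^*$. By Lemma 1, the infimum in (3) is attained whenever it is finite.

**Lemma 2 (Bounded correctors).** For every $\xi$ and $\eta>0$ there is a bounded measurable $\chi$ such that

$$
E^0\max_{y\in\omega}\{\xi\cdot y-c(y)+\chi(\omega-y)-\chi(\omega)\}\le H(\xi)+\eta.
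$$

*Proof.* Consider the convex set

$$
\mathcal S=\{(\Delta_k,z):k\text{ a kernel},\ z\le\xi\cdot\mathsf D(k)-\mathsf C(k)\}\subset L^1(P^0)\times\mathbb R.
$$

By (A.3), its closure omits $(0,H(\xi)+\eta)$. The Hahn–Banach theorem gives a bounded $\chi$ and a real $u$ such that $E^0(\chi\Delta)+uz<u\{H(\xi)+\eta\}$ for all $(\Delta,z)\in\mathcal S$. Since $(0,0)\in\mathcal S$, we have $u>0$, and we may take $u=1$.

Let $k$ put unit mass on the lexicographically first maximizer in the statement. Its jumps are bounded because $\chi$ is bounded, so it is a kernel. The separating inequality for this $k$, together with (A.1), is the claim. ∎

### A.2 Large and small drifts

Both constructions below use a periodic tiling of $\mathbb R^d$. Averaging over a uniform shift of the tiling turns each of them into a kernel. By Campbell's formula, the cost and drift of that kernel are the expected totals per unit volume. Likewise, $E^0|\Delta_k|$ is at most the expected total absolute defect per unit volume.

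*Proof of Proposition 1(a).* Fix $\eta\in(0,1)$ and tile by cubes of side $R$. Call a cube full if it contains at least $(1-\eta)R^d$ points. This has probability $p_R$, and $p_R\to1$ as $R\to\infty$.

For an integer $l\ge1$, arrange the cubes in chains with step $lRe_1$. Each full cube sends total mass $(1-\eta)R^d$ to the next full cube in its chain, spread uniformly over pairs of points. All remaining mass stays in place. Every point receives what it sends, so this defines a self-coupling.

The number $\nu$ of steps to the next full cube is geometric with mean $1/p_R$. The drift is therefore $v_l=(1-\eta)lRe_1$. Each jump has length at most $\nu(l+\sqrt d)R$, so

$$
L(v_l)\le(1-\eta)\,p_R\,E(\nu^s)\,\{(l+\sqrt d)R\}^s/s.
$$

Since $L$ is nondecreasing in $|v|$ and $|v_{l+1}|/|v_l|\to1$, the function $L$ is finite and

$$
\limsup_{|v|\to\infty}L(v)/c(v)\le(1-\eta)^{1-s}p_RE(\nu^s).
$$

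Let $R\to\infty$ and then $\eta\to0$.

If $L(v)=c(v)$, strict convexity of $c$ forces an optimal kernel to jump by exactly $v$. For $v\ne0$ this is impossible, because $v\notin\omega$ almost surely. ∎

Taking conjugates gives $H(\xi)<c^*(\xi)$ for $\xi\ne0$, since the supremum defining $H$ is attained. It also gives $H\ge(1-\eta)c^*-C_\eta$ for every $\eta\in(0,1)$. Because $a^{1-s/d}c^*(a^{(s-1)/d}\xi)=a\,c^*(\xi)$, we obtain

$$
(1-\eta)Fc^*(\nabla\varphi)-C_\eta\le I(\varphi)\le Fc^*(\nabla\varphi).
\tag{A.4}
$$

The convex functional $I$ is therefore continuous and weakly lower semicontinuous on $W^{1,s'}(\Omega)$.

*Proof that $H(\xi)>0$ when $|\xi|>\gamma$.* Take $\xi=|\xi|e_1$ and $0<\eta<|\xi|-\gamma$. Let $z(t)$ be the first point of $\mathcal P$ in the tube $\mathbb R\times[-\frac12,\frac12]^{d-1}$ whose first coordinate $z_1(t)$ is at least $t$. The overshoot $z_1(t)-t$ is standard exponential.

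For an integer $l$, let $U_l$ be the cost of visiting the tube points in order from $z(0)$ to $z(l)$. It is a sum of $l$ identically distributed integrable variables, so $U_l/l$ is uniformly integrable. Since $T(z(0),z(l))\le U_l$, (4) gives an $l$ with $E\,T(z(0),z(l))<(\gamma+\eta)l$.

Restrict the paths from $z(0)$ to $z(l)$ to lie within distance $R$ of the segment $[0,z_1(l)]e_1$. For $R\ge\sqrt d$ the least restricted cost is at most $U_l$, and it decreases to $T(z(0),z(l))$ as $R\to\infty$. Fix $R$ for which its mean is below $(\gamma+\eta)l$.

Concatenate the corresponding optimal paths from $z(il)$ to $z((i+1)l)$ for $0\le i<j$, and erase loops. The result is a self-avoiding path from $z(0)$ to $z(jl)$ with mean cost at most $(\gamma+\eta)jl$. With probability at least $1-e^{-\sqrt j}$, it lies in the box

$$
[-R,\ jl+\sqrt j+R]\times[-R,R]^{d-1}.
$$

Tile space by translates of this box, and repeat the construction in each. If the path lies in its box, every point on it except the last sends unit mass to its successor. All other mass stays in place.

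Each box has total absolute defect at most two, and mean total displacement at least $jl(1-e^{-\sqrt j})-1$ in direction $e_1$. The resulting kernels thus satisfy $E^0|\Delta_{k_j}|\to0$, and (A.3) gives

$$
H(\xi)\ge(|\xi|-\gamma-\eta)/(2R)^{d-1}>0.\qquad∎
$$

The converse is proved at the end of Section B.2 and is not used before then.

## B Homogenization of the dual problem

For a function $\varphi$ on an $n$-point set $\mathcal Z_n\subset\Omega$ with empirical measure $P_n$, define

$$
e_\varphi(x)=\max_{y\in\mathcal Z_n}\Big\{\frac{\varphi(y)-\varphi(x)}h-c\Big(\frac{y-x}h\Big)\Big\}\ge0,\qquad I_n(\varphi)=P_ne_\varphi.
$$

The functional $I_n$ is convex, is unchanged by adding constants, and vanishes at zero. For all $x,y\in\mathcal Z_n$,

$$
|\varphi(y)-\varphi(x)|\le h\{e_\varphi(x)+e_\varphi(y)+c((y-x)/h)\}.
\tag{B.1}
$$

### B.1 Regular sequences of samples

We first collect the probabilistic input in five properties that do not involve the weights. A bounded Lipschitz domain is a finite union of open sets $U$, each a bi-Lipschitz image of $(0,1)^d$. Fix such *charts* for $\Omega$. A deterministic sequence $\mathcal Z_n$, indexed by an infinite set of integers, is *regular* if it has the following properties.

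**(R1)** $P_n\Rightarrow F$.

**(R2)** For some $M<\infty$ and every $n$, each chart has a finite partition into cells $D$ with $F(D)>0$ such that

$$
F(D)/2\le P_n(D)\le2F(D),\qquad\sum_DF(D)(\operatorname{diam}D)^s\le Mh^s.
$$

**(R3)** Let $B$ be an open cube with rational vertices and $\overline B\subset\Omega$. Let $0<a<\min_{\overline B}f$ and $v\in\mathbb R^d$ be rational. Let $\zeta$ belong to a fixed countable $C^1$-dense set of nonnegative functions in $C_c^1(B)$. Then there are $\pi_n\ge0$ on $\mathcal Z_n^2$ with $\sum_y\pi_n(x,y)\le\zeta(x)$ and

$$
\limsup_n\frac1n\sum_{x,y}\pi_n(x,y)\,c\Big(\frac{y-x}h\Big)\le L_a(v)\int\zeta\,dx.
$$

Their net inflows $\sigma_n(x)=h^{-1}\sum_y\{\pi_n(y,x)-\pi_n(x,y)\}$ satisfy, for every polynomial $\psi$,

$$
P_n(\sigma_n\psi)\to-\int\psi\,v\cdot\nabla\zeta\,dx,\qquad
\lim_{R\to\infty}\limsup_nP_n(|\sigma_n|1\{|\sigma_n|>R\})=0.
$$

**(R4)** Let $\psi$ be continuous and piecewise affine on a standard dyadic triangulation of a fixed cube containing $K$, with rational vertex values. For every $\eta>0$ there are $\varphi_n$ with $\max|\varphi_n-\psi|\to0$ and $\limsup I_n(\varphi_n)\le I(\psi)+\eta$.

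**(R5)** Let $\psi$ be a rational polynomial with $|\nabla\psi|<\gamma f^{-(s-1)/d}$ on $K$. There are $\varphi_n$ with $\max|\varphi_n-\psi|\to0$ and $I_n(\varphi_n)=0$.

Every subsequence of a regular sequence is regular.

**Lemma 3 (Random samples are regular).** Let $\mathcal Z_n$ be an i.i.d. sample from $F$. There are variables $V_n=O_p(1)$ such that, when $V_n<\infty$, the conditions in (R2) hold at stage $n$ with $M=V_n$. Every subsequence has a further subsequence along which (R1) and (R3)–(R5) hold almost surely.

*Proof.* We derive (R3)–(R5) from countably many limits in probability. The same is true of (R1), so a diagonal extraction then proves the last assertion.

*Poisson comparison.* For $a>0$ put $t=ha^{-1/d}$. Then $t\mathcal P$ has intensity $an$, and $1/n=at^d$. On an enlarged probability space we can arrange either of the following with probability tending to one:

- $t\mathcal P\cap B\subset\mathcal Z_n$, if $B\subset\Omega$ and $a<\inf_Bf$;
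- $\mathcal Z_n\cap B\subset t\mathcal P$, if $a>\sup_{B\cap K}f$.

To do so, extend the sample to an infinite sequence and keep a Poisson number of initial terms, with mean $(1-\eta)n$ or $(1+\eta)n$ for a small $\eta$. On $B$, thin this process or add independent Poisson points to reach intensity $an$. Outside $B$, use an independent process. Each such comparison below uses its own copy of $\mathcal P$.

*Proof of (R2).* In a chart, the cells of level $j$ are the images of the dyadic cubes of side $2^{-j}$. Call a cell good if $F(D)/2\le P_n(D)\le2F(D)$. By Chernoff's bound, a cell of level $j$ is bad with probability at most $2\exp(-n2^{-jd}/C)$.

Set $V_n=\infty$ if some chart is itself bad, an event of vanishing probability. Otherwise start from each chart and split a cell whenever all its children are good. The process stops because good cells contain sample points. Let $V_n$ be the sum of $F(D)(\operatorname{diam}D/h)^s$ over the final cells of all charts. Every final cell has a bad child, so

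$$
E(V_n;V_n<\infty)\le Ch^{-s}\sum_{j\ge0}2^{-js}\exp(-n2^{-jd}/C)\le C.
$$

*Proof of (R3).* Arrange $t\mathcal P\cap B\subset\mathcal Z_n$, and let $k$ be an optimal self-coupling with drift $a^{1/d-1}v$. For $x,y\in t\mathcal P$, put

$$
k_n(x,y)=k_{\mathcal P}(x/t,y/t),\qquad\pi_n(x,y)=k_n(x,y)\min\{\zeta(x),\zeta(y)\}.
$$

Set $\pi_n=0$ at all other pairs. Then $\pi_n$ is supported on $\mathcal Z_n^2$, and its row sums are at most $\zeta$. The cost bound follows from (A.2).

The row and column sums of $k_n$ equal one, so

$$
h\sigma_n(x)=\sum_y\{k_n(y,x)-k_n(x,y)\}\,\big[\min\{\zeta(x),\zeta(y)\}-\zeta(x)\big].
$$

Hence $|\sigma_n(x)|\le C1_B(x)A(\mathcal P-x/t)$, where $A(\omega)=\sum_y\{k_\omega(0,y)+k_\omega(y,0)\}|y|$. The mass-transport identity shows that $A$ is integrable. Applying (A.2) to $A1\{A>R\}$, for integers $R$, gives the required uniform integrability.

Next,

$$
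P_n(\sigma_n\psi)=\frac1n\sum_{x,y}k_n(x,y)\min\{\zeta(x),\zeta(y)\}\frac{\psi(y)-\psi(x)}h.
$$

The factor multiplying $k_n(x,y)$ differs from $\zeta(x)\nabla\psi(x)\cdot(y-x)/h$ by at most $C1_B(x)\min\{|z|,t|z|^2\}$, where $z=(y-x)/t$. The total error tends to zero in $L^1$ by Campbell's formula and dominated convergence. By (A.2), the main term tends to

$$
a^{1-1/d}\int\zeta\,\nabla\psi\cdot\mathsf D(k)\,dx=-\int\psi\,v\cdot\nabla\zeta\,dx.
$$

*Proof of (R4).* Let $\xi_S$ be the gradient of $\psi$ on a simplex $S$. Subdivide the simplices finely, and for those meeting $K$ choose $a_S>\max_{S\cap K}f$ so that

$$
\sum_S|S\cap\Omega|\,H_{a_S}(\xi_S)\le I(\psi)+\eta/2.
$$

Arrange $\mathcal Z_n\cap S\subset t_S\mathcal P_S$. Let $\chi_S$ be the corrector of Lemma 2 for the slope $a_S^{(s-1)/d}\xi_S$ and a small tolerance $\eta'$. Let $A_S(\omega)\ge0$ denote the maximum appearing in that lemma. For $x\in\mathcal Z_n\cap S$, define

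$$
\varphi_n(x)=\psi(x)+h\,a_S^{-s/d}\chi_S(\mathcal P_S-x/t_S).
$$

Since $\psi$ is Lipschitz and the correctors are bounded, $e_{\varphi_n}$ is bounded, and only points within distance $Ch$ of $x$ matter in $e_{\varphi_n}(x)$. The sample points within $Ch$ of a face have $P_n$-mass $o_p(1)$. At every other point of $S$, rescaling gives

$$
e_{\varphi_n}(x)\le a_S^{-s/d}A_S(\mathcal P_S-x/t_S).
$$

By (A.2), $I_n(\varphi_n)\le I(\psi)+\eta/2+C\eta'+o_p(1)$. Choose $\eta'$ with $C\eta'\le\eta/2$.

*Proof of (R5).* By (4) and stationarity, for each fixed $x$ we have $tT(x/t,y/t)\to_p\gamma|x-y|$ uniformly over bounded sets of $y$. A finite net and the triangle inequality for $T$ extend this to

$$
\sup_{|x|,|y|\le R}\big|tT(x/t,y/t)-\gamma|x-y|\big|\to_p0.
\tag{B.2}
$$

Give a path in $\mathcal Z_n$ the cost $\sum_ih\,c((x_{i+1}-x_i)/h)$, and let $T_n(x,y)$ be the least cost from $x$ to $y$. Put

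$$
\varphi_n(y)=\min_{x\in\mathcal Z_n}\{\psi(x)+T_n(x,y)\}.
$$

Then $I_n(\varphi_n)=0$ and $\varphi_n\le\psi$. It remains to show that $\psi(y)-\psi(x)\le T_n(x,y)+o_p(1)$ uniformly.

For small $l>0$, cover $K$ by finitely many balls $B(z,l)$ with $z\in K$. Choose $a_z>\sup_{B(z,3l)\cap K}f$ such that

$$
\sup_{B(z,3l)}|\nabla\psi|<\gamma a_z^{-(s-1)/d},
$$

and arrange $\mathcal Z_n\cap B(z,3l)\subset t_z\mathcal P_z$. A path from $x$ to $y$ inside $B(z,3l)$ then costs at least $a_z^{-(s-1)/d}t_zT(x/t_z,y/t_z)$, with $T$ computed in $\mathcal P_z$. By (B.2), with probability tending to one, every such path with $|x-y|\ge l$ costs at least $\psi(y)-\psi(x)$.

Now take any path in $\mathcal Z_n$. If it has a step longer than $l$, its cost is at least $h^{1-s}l^s/s$, which eventually exceeds the oscillation of $\psi$ on $K$. Otherwise cut it each time it first reaches distance at least $l$ from the previous cut. Each complete piece lies in some $B(z,3l)$, and $\psi$ changes by at most $Cl$ along the last piece. Thus $\psi(y)-\psi(x)\le T_n(x,y)+Cl$ for all $x,y$. Let $l\to0$. ∎

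### B.2 Compactness and lower bound

For the rest of this appendix, fix a regular sequence. Write $\varphi_n\rightsquigarrow\varphi$ if $\varphi\in L^1(F)$ and, for every $\eta>0$, some $\psi\in C(K)$ satisfies

$$
F|\varphi-\psi|<\eta,\qquad\limsup_nP_n|\varphi_n-\psi|<\eta.
$$

By (R1), this implies $\limsup P_n|\varphi_n-\psi|\le F|\varphi-\psi|$ for every $\psi\in C(K)$. The convergence is preserved by truncation. If $r_n$ is uniformly bounded and $r_nP_n\Rightarrow gF$ with $g$ bounded, comparison with $\psi$ shows that $P_n(r_n\varphi_n)\to F(g\varphi)$.

**Lemma 4 (Compactness).** If $\sup_nI_n(\varphi_n)<\infty$, then after subtracting constants and passing to a subsequence, $\varphi_n\rightsquigarrow\varphi$ for some $\varphi$.

*Proof.* Fix a chart $U$ and its partition from (R2). For $z$ in a cell $D$, let $\bar\varphi_n(z)$ and $\bar e_n(z)$ be the averages of $\varphi_n$ and $e_{\varphi_n}$ over $\mathcal Z_n\cap D$. Put

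$$
M_n(z)=1+\bar e_n(z)+(\operatorname{diam}D/h)^s.
$$

By (R2), $\int_UM_n\,dF$ is bounded. Averaging (B.1) over two cells gives

$$
|\bar\varphi_n(z)-\bar\varphi_n(z')|\le C'h\{M_n(z)+M_n(z')\}\quad\text{whenever }|z-z'|\le Ch.
$$

Pull $\bar\varphi_n$ back to the unit cube and average it on a grid of side $1/\lceil1/h\rceil$. The last inequality shows that the averaging changes it by $O(h)$ in $L^1$. Applied to adjacent grid cubes, it also shows that the averaged function has bounded total variation. By compactness in $BV$, there are constants $u_n^U$ such that $\bar\varphi_n-u_n^U\to\varphi^U$ in $L^1(U)$ along a subsequence.

Let $\psi$ be Lipschitz. For $x\in\mathcal Z_n\cap D$ and $z\in D$, (B.1) gives

$$
|\varphi_n(x)-\bar\varphi_n(z)|+|\psi(x)-\psi(z)|\le C_\psi h\{e_{\varphi_n}(x)+M_n(z)\}.
$$

Average over $z\in D$, sum over $x$, and use $P_n(D)\le2F(D)$. This yields

$$
\limsup_nP_n(|\varphi_n-u_n^U-\psi|1_U)\le2F(|\varphi^U-\psi|1_U).
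\tag{B.3}
$$

If two charts $U,U'$ overlap, then $\liminf P_n(U\cap U')>0$, so (B.3) shows that $u_n^U-u_n^{U'}$ is bounded. Since $\Omega$ is connected, we can pass to a subsequence and use one constant $u_n$ for all charts, after shifting each $\varphi^U$.

For Lipschitz $\psi,\psi'$, the portmanteau theorem and (B.3) give

$$
F(|\psi-\psi'|1_{U\cap U'})\le2F(|\varphi^U-\psi|1_U)+2F(|\varphi^{U'}-\psi'|1_{U'}).
$$

Letting $\psi\to\varphi^U$ and $\psi'\to\varphi^{U'}$ shows that the limits agree on overlaps. They define a function $\varphi\in L^1(F)$. Summing (B.3) over the charts proves the lemma. ∎

**Lemma 5 (Lower bound).** If $\varphi_n\rightsquigarrow\varphi$ and $\liminf I_n(\varphi_n)<\infty$, then $\varphi\in W^{1,s'}(\Omega)$ and $I(\varphi)\le\liminf I_n(\varphi_n)$.

*Proof.* Pass to a subsequence attaining the lower limit, along which $e_{\varphi_n}P_n\Rightarrow\mathfrak m$ for a finite measure $\mathfrak m$ on $K$. Let a superscript $M$ denote truncation to $[-M,M]$. Truncation does not increase the positive part of any increment, so $e_{\varphi_n^M}\le e_{\varphi_n}$. For the flows in (R3),

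$$
P_n(\zeta e_{\varphi_n})\ge\frac1n\sum_{x,y}\pi_n(x,y)\,e_{\varphi_n^M}(x)
\ge P_n(\sigma_n\varphi_n^M)-\frac1n\sum_{x,y}\pi_n(x,y)\,c\Big(\frac{y-x}h\Big).
$$

Approximate $\varphi^M$ in $L^1(F)$ by polynomials $\psi$ with $|\psi|\le M+1$ on $K$. Then

$$
|P_n\{\sigma_n(\varphi_n^M-\psi)\}|\le R\,P_n|\varphi_n^M-\psi|+(2M+1)P_n(|\sigma_n|1\{|\sigma_n|>R\}).
$$

Let $n\to\infty$, then $\psi\to\varphi^M$, and then $R\to\infty$. We obtain

$$
\int\zeta\,d\mathfrak m\ge-\int\varphi^M\,v\cdot\nabla\zeta\,dx-L_a(v)\int\zeta\,dx.
$$

By density of the functions $\zeta$, for every rational $v$,

$$
v\cdot\nabla\varphi^M\le\mathfrak m+L_a(v)\,dx\quad\text{as distributions on }B.
\tag{B.4}
$$

Taking $v=\pm e_i$ shows that $\nabla\varphi^M$ is a measure on $B$. Its singular part $\varsigma$ satisfies $v\cdot\varsigma\le\mathfrak m$ for all rational $v$, and therefore vanishes. Comparing densities in (B.4) and maximizing over $v$ gives $H_a(\nabla\varphi^M)\le d\mathfrak m/dx$ almost everywhere on $B$.

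There are countably many pairs $(B,a)$. Shrinking $B$ around $x$ and letting $a\to f(x)$ gives $H_{f(x)}(\nabla\varphi^M(x))\le d\mathfrak m/dx$ almost everywhere on $\Omega$. Hence $I(\varphi^M)\le\mathfrak m(K)$.

By (A.4) and the Poincaré inequality, the functions $\varphi^M$ are bounded in $W^{1,s'}(\Omega)$. They converge to $\varphi$ in $L^1$ as $M\to\infty$, and weak lower semicontinuity finishes the proof. ∎

*Completion of Proposition 1(b).* Take $F$ uniform on the unit cube. Regular sequences exist by Lemma 3, because for large $M$ the event that $V_n\le M$ infinitely often has positive probability. For rational $\xi$ with $|\xi|<\gamma$, apply (R5) and Lemma 5 to $\psi(x)=\xi\cdot x$. This gives $H(\xi)=I(\psi)=0$.

By continuity and Section A.2, the set $\{H=0\}$ is the closed ball of radius $\gamma$. This set is the subdifferential of $L$ at zero, so $L(v)/|v|\to\gamma$. ∎

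### B.3 Convergence of the dual values

For $r$ on $\mathcal Z_n$ with $P_nr=0$, define

$$
\mathcal E^{(n)}(r)=\sup_\varphi\{P_n(r\varphi)-I_n(\varphi)\}.
$$

**Lemma 6.** Suppose that $r_n$ is uniformly bounded, $P_nr_n=0$, and $r_nP_n\Rightarrow gF$ with $g$ bounded. Then $\mathcal E^{(n)}(r_n)\to\mathcal E(g)$.

*Proof.* The functions in (R4) are dense in $W^{1,s'}(\Omega)$, and $I$ is continuous there. Hence $\liminf\mathcal E^{(n)}(r_n)\ge\mathcal E(g)$.

Suppose that $P_n(r_n\varphi_n)-I_n(\varphi_n)\ge\mathcal E(g)+\eta$ along a subsequence, for some $\eta>0$. Lemmas 4 and 5 exclude any further subsequence on which $I_n(\varphi_n)$ is bounded. Thus $I_n(\varphi_n)\to\infty$.

Given $M>0$, choose $t_n\in(0,1)$ with $I_n(t_n\varphi_n)=M$. The objective is concave, vanishes at zero, and is positive at $\varphi_n$. Therefore $P_n(r_nt_n\varphi_n)\ge M$. Apply Lemmas 4 and 5 to $t_n\varphi_n$. The limit $\varphi$ has $I(\varphi)\le M$, and by the Poincaré inequality and (A.4),

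$$
M\le F(g\varphi)\le C\|\nabla\varphi\|_{L^{s'}}\le C(1+M)^{1/s'}.
$$

The constant does not depend on $M$, so this fails for large $M$. ∎

## C Proof of the reweighting theorem

### C.1 The limit functionals

**Lemma 7.** Let $g$ be bounded with $Fg=0$.

(a) $\mathcal E(ug)/u\to\mathcal E_0(g)$ as $u\downarrow0$, and $\mathcal E(ug)/u^s\to\mathcal E_\infty(g)$ as $u\to\infty$.

(b) Each $\Lambda_\lambda$ is finite, convex and even, and vanishes only at zero. It is continuous along bounded weak-* convergent sequences in $L^\infty(F)$.

(c) $\mathcal E(g)>\mathcal E_\infty(g)$ if $g\ne0$.

*Proof.* For $\|g\|_\infty\le M$, (A.4) and the Poincaré inequality restrict each supremum in (5) to a fixed bounded set of mean-zero functions in $W^{1,s'}(\Omega)$. This set is relatively compact in $L^1$. Finiteness, attainment and weak-* continuity follow. Convexity and evenness are clear from (5). For $g\ne0$, a small multiple of a smooth $\varphi$ with $F(g\varphi)>0$ gives positivity. This proves (b).

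By Proposition 1(b), the constraint in $\mathcal E_0$ says exactly that $I(\varphi)=0$. Hence

$$
\mathcal E(ug)/u=\sup_\varphi\{F(g\varphi)-I(\varphi)/u\}\ge\mathcal E_0(g).
$$

Mean-zero maximizers satisfy $I(\varphi_u)\le uF(g\varphi_u)$. As $u\downarrow0$ they stay bounded in $W^{1,s'}$, and every weak limit has $I=0$. This gives the first limit in (a).

For the second limit, substitute $\varphi=u^{s-1}\psi$ and use (A.4) to get

$$
\mathcal E_\infty(g)\le u^{-s}\mathcal E(ug)\le(1-\eta)^{1-s}\mathcal E_\infty(g)+C_\eta u^{-s}.
$$

For (c), a maximizer $\varphi$ for $\mathcal E_\infty(g)$ is nonconstant. Since $H<c^*$ away from zero, $I(\varphi)<Fc^*(\nabla\varphi)$. ∎

### C.2 Deterministic weights

Fix a regular sequence. Suppose that $\max|w_0-1|\to0$, that $r_n$ is uniformly bounded, and that $r_nP_n\Rightarrow gF$ with $g$ bounded. Write $\Psi=\Psi_0(w_0P_n,w_1P_n)$. We show that $\Psi/b_n\to\Lambda_\lambda(g)$.

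Kantorovich duality, with target potential $h^{s-1}\varphi$, gives

$$
h^{-s}\Psi=\sup_\varphi\{\lambda_nP_n(r_n\varphi)-P_n(w_0e_\varphi)\}.
\tag{C.1}
$$

Both weights lie in $[1-t_n,1+t_n]$ for some $t_n\to0$. Since $e_\varphi\ge0$,

$$
(1+t_n)\,\mathcal E^{(n)}\Big(\frac{\lambda_nr_n}{1+t_n}\Big)\le h^{-s}\Psi\le(1-t_n)\,\mathcal E^{(n)}\Big(\frac{\lambda_nr_n}{1-t_n}\Big).
\tag{C.2}
$$

**Case $0<\lambda<\infty$.** By Lemma 6, both bounds in (C.2) converge to $\mathcal E(\lambda g)$. The claim follows because $b_n=h^s\lambda_n(1+\lambda_n)^{s-1}$.

**Case $\lambda=0$.** Here $b_n\sim\lambda_nh^s$. By convexity, $\mathcal E^{(n)}(ur_n)/u$ is nondecreasing in $u>0$. For each fixed $u$, (C.2) and Lemma 6 therefore give

$$
\limsup\Psi/b_n\le\mathcal E(ug)/u.
$$

Letting $u\downarrow0$ gives the upper bound $\mathcal E_0(g)$.

Inserting the functions from (R5) into (C.1) gives $\liminf\Psi/b_n\ge F(g\psi)$ for every polynomial $\psi$ allowed in (R5). It remains to check that these polynomials approximate uniformly every $\varphi$ admissible for $\mathcal E_0$.

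Such a $\varphi$ is Lipschitz on $K$. Take a smooth partition of unity $(\zeta_i)$ on $K$ adapted to the Lipschitz boundary. On the $i$th patch, let $\varphi_i$ be a mollification of a small inward translate of $\varphi$. Then $\sum_i\zeta_i\varphi_i$ is smooth near $K$ and tends uniformly to $\varphi$. Its gradient on $K$ is

$$
\sum_i\zeta_i\nabla\varphi_i+\sum_i(\varphi_i-\varphi)\nabla\zeta_i,
$$

which has norm at most $\gamma f^{-(s-1)/d}+o(1)$ by uniform continuity of $f$. Multiply by a constant slightly below one, and approximate in $C^1$ by a rational polynomial.

**Case $\lambda=\infty$.** Here $b_n\sim\delta_n^s$. Fix $u>0$ and divide the segment from $w_0$ to $w_1$ into $j_n=\lceil\lambda_n/u\rceil$ equal steps. All intermediate weights lie in $[1-t_n,1+t_n]$. The upper bound in (C.2) applies to each step, with $\lambda_n$ replaced by $\lambda_n/j_n\to u$. Every step therefore costs at most $h^s\{\mathcal E(ug)+o(1)\}$, uniformly. The triangle inequality for $W_s$ gives

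$$
\Psi\le j_n^sh^s\{\mathcal E(ug)+o(1)\}=\delta_n^s\{u^{-s}\mathcal E(ug)+o(1)\}.
$$

Letting $u\to\infty$ gives the upper bound $\mathcal E_\infty(g)$.

For the lower bound, use $\varphi=\lambda_n^{s-1}\psi$ in (C.1), with $\psi\in C_c^\infty(\mathbb R^d)$. Writing $y=x+\delta_nz$ gives

$$
\lambda_n^{-s}e_\varphi(x)\le\sup_z\Big\{\frac{\psi(x+\delta_nz)-\psi(x)}{\delta_n}-c(z)\Big\}\le c^*(\nabla\psi(x))+o(1).
$$

The error is uniform in $x$, because only bounded $z$ contribute. Thus $\liminf\Psi/\delta_n^s\ge F(g\psi)-Fc^*(\nabla\psi)$. The supremum over $\psi$ is $\mathcal E_\infty(g)$.

### C.3 Random weights

*Proof of Theorem 1.* Fix $M$, and let $\mathcal A_n$ be the event that $V_n$, $\max|r_n|$ and $\|g_n\|_\infty$ are all at most $M$. By Lemma 3 and the hypotheses, every subsequence has a further subsequence along which, almost surely:

- (R1) and (R3)–(R5) hold;
- $\max|w_0-1|\to0$;
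- $P_n(r_n\psi)-F(g_n\psi)\to0$ for every monomial $\psi$.

Fix such an outcome. If $\mathcal A_n$ occurs infinitely often, the samples with those indices form a regular sequence. Every subsequence of these indices has a further subsequence along which $g_n\to g$ weak-*, and then $r_nP_n\Rightarrow gF$. By Section C.2 and Lemma 7(b), both terms in (6) converge to $\Lambda_\lambda(g)$ along it.

The difference in (6), multiplied by $1_{\mathcal A_n}$, thus tends to zero almost surely along the extracted subsequence. It follows that this product tends to zero in probability along the full sequence. Finally, $\limsup_n\Pr(\mathcal A_n^c)\to0$ as $M\to\infty$. ∎

## D Proofs of the statistical results

### D.1 Limit law

*Proof of Theorem 2.* First suppose $F_1=F$. Let $\bar q_X,\bar q_Y$ be the group means of $q$, and put $G_n=J^{-1}(\bar q_Y-\bar q_X)/\delta$. Since $n\rho_0\rho_1=\delta^{-2}$,

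$$
\delta\nabla\ell_n(0)=\binom0{JG_n},\qquad
-\delta^2\nabla^2\ell_n(\theta)=P_n\frac{e^{\theta^\top Q}QQ^\top}{(\rho_0+\rho_1e^{\theta^\top Q})^2}.
$$

The last matrix is $F(QQ^\top)+O(|\theta|)+o_p(1)$ near zero, uniformly in the sampling fractions. Therefore, uniformly over bounded $u$,

$$
\ell_n(\delta u)=u^\top\binom0{JG_n}-\tfrac12u^\top F(QQ^\top)u+o_p(1).
$$

The matrix $F(QQ^\top)$ is positive definite, and $G_n=O_p(1)$. By concavity, a unique maximizer exists with probability tending to one. Solving the quadratic problem gives

$$
\widehat\beta=\delta G_n+o_p(\delta),\qquad
\|\widehat\theta^\top Q-\delta G_n^\top q_c\|_\infty=o_p(\delta).
\tag{D.1}
$$

The fitted weights thus satisfy the hypotheses of Theorem 1 with $g_n=G_n^\top q_c$. A coupling of two measures on $n$ points has mutual information at most $\log n$, so $0\le\Psi_\varepsilon-\Psi_0\le\varepsilon\log n$ for such measures. Hence

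$$
b_n^{-1}\widehat\Psi=\Lambda_\lambda(G_n^\top q_c)+o_p(1).
\tag{D.2}
$$

Under (2), the likelihood ratio against the null has second moment $(1+\delta^2F\tau_n^2)^m$. This is bounded because $m\delta^2\le2$. The alternatives are therefore contiguous, and (D.1) and (D.2) remain valid. The Lindeberg theorem gives $G_n\Rightarrow\mathcal N_p(\beta_*,J^{-1})$. Lemma 7(b) and the continuous mapping theorem finish the proof. ∎

### D.2 Benchmark and amplification

*Proof of Theorem 3.* We first record the population linearization

$$
\Psi_0(F,R_{F,\beta})/\mathcal E_\infty(\beta^\top q_c)\to1\quad\text{as }\beta\to0,\ \beta\ne0.
\tag{D.3}
$$

This is classical, and it also follows from Theorem 1. Let $\beta_j\to0$ with $\beta_j/|\beta_j|$ convergent. For fixed $j$ and i.i.d. samples from $F$, we have $\Psi_0(P_n,R_{P_n,\beta_j})\to\Psi_0(F,R_{F,\beta_j})$ almost surely. Choose $n_j$ so large that the difference is $o_p(|\beta_j|^s)$ and $|\beta_j|n_j^{1/d}\to\infty$. Theorem 1, with scale $|\beta_j|$, gives (D.3) along this sequence. Compactness of the unit sphere gives it in general.

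By (D.1) and (D.3),

$$
\widetilde\Psi=\mathcal E_\infty(\widehat\beta^\top q_c)\{1+o_p(1)\}=\delta^s\{\mathcal E_\infty(G_n^\top q_c)+o_p(1)\}.
$$

Since $G\ne0$ almost surely, part (a) follows from (D.2) and Lemma 7(b)–(c).

For the ratio in part (b), contiguity lets us work under the null. Put $\delta'=\max\{\delta,h\log n\}$ and $u_n=\kappa\widehat\beta/\delta'$. Then $\delta'\to0$ and $\delta'/h\to\infty$. The norm $|u_n|$ lies between $1$ and $|\widehat\beta|/\delta$, so both $|u_n|$ and $1/|u_n|$ are $O_p(1)$.

Theorem 1 applies to $\widehat F_0$ and $R_{\widehat F_0,\kappa\widehat\beta}$, with scale $\delta'$ and $g_n=u_n^\top q_c$. By homogeneity of $\mathcal E_\infty$,

$$
\check\Psi=(\delta'/\kappa)^s\{\mathcal E_\infty(u_n^\top q_c)+o_p(1)\}
=\mathcal E_\infty(\widehat\beta^\top q_c)\{1+o_p(1)\}.
$$

Comparison with the expansion of $\widetilde\Psi$ proves both claims in (b). ∎

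### D.3 Level and power

*Proof of Theorem 4.* Write $\Lambda(u)=\Lambda_\lambda(u^\top q_c)$ and $G^*=\widehat J^{-1/2}Z$, with $Z$ standard normal and independent of the data. Theorem 1, applied with $w_0=1$, gives

$$
b_n^{-1}\Psi^*=\Lambda(J^{-1/2}Z)+o_p(1)
$$

under the null. By contiguity the same holds under (2). The conditional law of $b_n^{-1}\Psi^*$ therefore converges in probability to the null limit.

By Lemma 7(b), $\Lambda$ is continuous and increases strictly to infinity along every ray. Thus $\Lambda(G)$ has a continuous distribution function that is strictly increasing on $(0,\infty)$. The conditional quantile, divided by $b_n$, converges in probability to $k_\alpha$. Theorem 2 now gives the limiting rejection probability.

The set $A=\{\Lambda\le k_\alpha\}$ is a symmetric convex body. The acceptance probability $\Pr(J^{-1/2}Z+\beta_*\in A)$ is an even, real-analytic function of $\beta_*$ that tends to zero at infinity. It is log-concave by Prékopa's theorem, so its maximum is $1-\alpha$, attained at zero. A second maximizer would make it constant on a segment, and by analyticity on a whole line. This contradicts its decay at infinity, and the power statements follow.

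Finally, every subsequence of $\lambda_n$ has a further subsequence that converges in $[0,\infty]$. Under the null, the rejection probability tends to $\alpha$ along each of these, and hence along the full sequence. ∎
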